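\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
\large\bf Source term identification in rough media from one boundary measurement
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}

{\small {\bf Abstract:}
We ask whether the source $f$ in the system
\begin{equation*}
\begin{aligned}
-\nabla\cdot(\alpha\nabla u)+\beta u&=f \mbox{~in~}\Omega\subset\R^d,\\
\alpha\nabla u\cdot\vec n+\sigma u&=j \mbox{~on~}\partial\Omega
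\end{aligned}
\end{equation*}
is determined by the trace of $u$ on an open part $\Gamma$ of the boundary of a polyhedral domain $\Omega$. For constant coefficients the answer is negative, even for piecewise constant sources with spherical interfaces. We prove that roughness of the known coefficient $\alpha$ removes this obstruction. Let $A$ and $\beta$ be smooth and $\alpha=e^XA$, where $X$ is a Gaussian field of Mat\'ern type with smoothness $H$. Assume $H>0$ if $d=2$ and $H\ge1/2$ if $d\ge3$. Then, almost surely, one measurement distinguishes any two piecewise analytic sources with piecewise $C^{1+\gamma}$ interfaces, $\gamma>H$. The exceptional event does not depend on the sources, whose finitely many pieces may have any topology, nesting and amplitudes. The same holds for an explicit Weierstrass series $X$ of arbitrarily small amplitude. The threshold is sharp: for each $\gamma<H$ there are two distinct inclusions with $C^{1+\gamma}$ boundaries and equal data. As an application we add a nonconvex penalty to the total variation finite element scheme of Hinze and Quyen. In these media its global minimizers converge to the true source, provided that source is piecewise constant with $C^{1+\gamma}$ interfaces, $\gamma>H$.
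}

\section{Introduction}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz polyhedron and $\Gamma\ne\emptyset$ is relatively open in $\partial\Omega$. We consider the system
\begin{equation}\label{sys}
\begin{aligned}
Lu:=-\dv(\alpha\nabla u)+\beta u&=f\quad\mbox{in }\Omega,\\
\alpha\nabla u\cdot\vec n+\sigma u&=j\quad\mbox{on }\partial\Omega,
\end{aligned}
\qquad\qquad \alpha=e^XA.
\end{equation}
Here $A$ is a smooth symmetric positive definite matrix field on $\R^d$, the function $\beta\ge0$ is smooth on $\R^d$, and $X:\R^d\to\R$ is continuous. Further, $0\le\sigma\in L^\infty(\partial\Omega)$, $j\in H^{-1/2}(\partial\Omega)$ and $\inf_\Omega\beta+\inf_{\partial\Omega}\sigma>0$. All these quantities are known. The form
$$a(u,v):=(\alpha\nabla u,\nabla v)_\Omega+(\beta u,v)_\Omega+(\sigma u,v)_{\partial\Omega}$$
is coercive on $H^1(\Omega)$, so each $f\in L^2(\Omega)$ has one state $u(f)$, defined by $a(u(f),v)=(f,v)_\Omega+\langle j,v\rangle$ for all $v\in H^1(\Omega)$. Our question is the following:
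\begin{center}
{\it Does the single trace $u(f)_{|\Gamma}$ determine a discontinuous source $f$?}
\end{center}

Hinze and Quyen \cite{HQ} reconstruct such sources by minimizing $\frac12\|u(f)-z\|_\Gamma^2+\rho\,TV(f)$ over a box constrained finite element space. They prove that, along subsequences, the reconstructions tend to a source of least total variation among those that fit the exact data. Their theorem does not say that this is the source which produced the data. For $\alpha=I$, $\beta=0$ no method can guarantee that, because a ball and a concentric shell of the same volume give the same trace. Such examples persist for variable coefficients. If $\beta=0$, the mean value sets of \cite{BH} provide invisible piecewise constant sources for every bounded measurable elliptic $\alpha$.

We show that in a rough medium all these examples must have rough interfaces. Call $X$ a {\it field of Mat\'ern type with smoothness $H>0$} if it is a continuous centered stationary Gaussian field with
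\begin{equation}\label{matern}
\mathbb E\,X(x)X(y)=\int_{\R^d}e^{i\xi\cdot(x-y)}S(\xi)\,d\xi,\qquad
c\,(1+|\xi|)^{-d-2H}\le S(\xi)\le C\,(1+|\xi|)^{-d-2H}.
\end{equation}
Then $e^X$ is the usual lognormal model of a heterogeneous medium. The exponential covariance has $H=1/2$. Suppose that $d=2$ or $H\ge1/2$. For almost every realization of $X$ we obtain three results.
\begin{itemize}
\item If $\gamma>H$, the map $f\mapsto u(f)_{|\Gamma}$ is injective on the whole linear space $\mathcal P_\gamma$ of piecewise analytic sources with $C^{1+\gamma}$ interfaces, defined below (\S\ref{s:uni}, Theorem \ref{main}).
\item If $\gamma<H$, it is not injective even on characteristic functions of $C^{1+\gamma}$ domains (\S\ref{s:sharp}, Theorem \ref{sharp}).
\item With one additional nonconvex penalty, global minimizers of the scheme of \cite{HQ} converge to the true source if it is piecewise constant with $C^{1+\gamma}$ interfaces, $\gamma>H$ (\S\ref{s:fem}, Theorem \ref{fem}).
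\end{itemize}
Randomness is used only to verify a deterministic property of $X$. The explicit series
\begin{equation}\label{weier}
X(x)=\eps\sum_{k\ \mathrm{odd}}(k!)^{-H}\cos(k!\,x_1)+\eps\sum_{k\ \mathrm{even}}(k!)^{-H}\cos(k!\,x_2),\qquad \eps\ne0,
\end{equation}
has this property too. Thus an arbitrarily small perturbation of any smooth medium makes the problem uniquely solvable in $\mathcal P_\gamma$.

The mechanism is as follows. If two sources give equal data, the difference of their states vanishes on one side of some interface. This interface is then a free boundary, and it has to compensate for the oscillations of $X$ on every scale. An interface that is too smooth can do so only at a point where certain wavelet coefficients of $X$ are abnormally small. Almost surely there is no such point.

Let us relate this to earlier work. For the Laplacian, uniqueness is classical under geometric conditions such as star-shapedness or convexity, typically with known density; see Novikov \cite{No}, Isakov \cite{Is} and Gardiner and Sj\"odin \cite{GS}. Weighted total variation recovers certain special sources \cite{BEN,EN}. The closest results are those which show that a {\it singular interface in a regular medium} is visible. Bl{\aa}sten \cite{Bl} treats corners. Cakoni and Vogelius \cite{CV} and Salo and Shahgholian \cite{SS} use the regularity theory of free boundaries, and we take the free boundary viewpoint from them. These results cannot cover all smooth interfaces, since in a regular medium some smooth sources are invisible. We reverse the roles of medium and interface. Inverse problems with rough random coefficients are studied in \cite{CHL,LLM}, where the random object is the unknown and many frequencies are measured. We know of no earlier uniqueness theorem for \eqref{sys} in a class that contains all piecewise constant sources with smooth interfaces.

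The proof borrows three further ideas. The oscillating harmonic test functions and the piecewise analytic class come from Kohn and Vogelius \cite{KV}. Pointwise regularity is tested by wavelet coefficients as in \cite{Ja}. Exceptional points are excluded as in the proof of Dvoretzky, Erd\H{o}s and Kakutani \cite{DEK} that Brownian paths are nowhere differentiable.

The results have limits. The medium must be known exactly, and no stability rate is proved. The case $\gamma=H$ is left open. So is uniqueness for $d\ge3$ and $H<1/2$, where we lack unique continuation.

We end the introduction by defining the sources. For $s=k+\theta$ with $k\in\N_0$ and $0<\theta\le1$ we write $C^s:=C^{k,\theta}$. Points of $\R^d$ are written $x=(x',x_d)$. A bounded open set $D\subset\R^d$ is {\it $\gamma$-regular} if there is a closed set $N\subset\partial D$ of $(d-1)$-dimensional Hausdorff measure zero with the following property. Near each point of $\partial D\setminus N$, in suitable Cartesian coordinates, $D=\{x_d>g(x')\}$ with $g$ Lipschitz, and for a dense set of points $x_0'$ there is a polynomial $p$, depending on $x_0'$, with
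\begin{equation}\label{expand}
g(x')=p(x')+O(|x'-x_0'|^{1+\gamma})\quad\mbox{as }x'\to x_0'.
\end{equation}
Domains of class $C^{1+\gamma}$ and polytopes with flat or $C^{1+\gamma}$ faces are $\gamma$-regular. For $\gamma\le1$ so is every bounded open convex set, by Alexandrov's theorem. We put
$$\mathcal P_\gamma:=\Big\{\Big(\sum_{i=1}^n a_i\chi_{D_i}\Big)_{|\Omega}\ \Big|\ n\in\N,\ D_i\mbox{ is $\gamma$-regular},\ a_i\mbox{ is real analytic near }\overline{D_i}\Big\}.$$
The sets $D_i$ may overlap, have holes and meet $\partial\Omega$.

\section{Preliminaries}

For a complex valued $\varphi\in C_c^\infty(\R^{d-1}\setminus\{0\})$ and $m\in\N_0$ let
\begin{equation}\label{wave}
w(y):=\int_{\R^{d-1}}e^{-i\xi\cdot y'-|\xi|y_d}\varphi(\xi)\,d\xi,\qquad
\psi(y):=(y_d)_+^{m+1}\,\partial_dw(y).
\end{equation}
The function $w$ is harmonic in $\R^d$. On each half-space $\{y_d\ge-C\}$ it decays, with all derivatives, faster than any power of $|y|$. Hence $\psi$ is Lipschitz, and $\psi$ and $\nabla\psi$ decay rapidly. Integrating first in $y'$ gives
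\begin{equation}\label{hat}
\widehat\psi(\eta):=\int e^{i\eta\cdot y}\psi(y)\,dy=-(2\pi)^{d-1}(m+1)!\,\frac{|\eta'|\,\varphi(\eta')}{(|\eta'|-i\eta_d)^{m+2}}.
\end{equation}
This vanishes near $\eta=0$, so $\psi$ is orthogonal to all polynomials. For $x_0\in\R^d$, $T\in GL(d)$ and $r>0$ set
$$W_\varphi(r)=W_\varphi(r;x_0,T,m):=\int_{\R^d}X(x_0+rTy)\,\psi(y)\,dy.$$

\begin{definition}
Let $H>0$. A function $X:\R^d\to\R$ is {\it $H$-rough} if
\begin{itemize}
\item[(R1)] $X\in C^s_{loc}(\R^d)$ for all $0<s<H$, and $\|X\|_*:=\sup_x|X(x)|/(1+|x|)<\infty$;
\item[(R2)] for all $x_0$, $T$, $m$ and all $\gamma>H$ there is $\varphi$ such that $W_\varphi(r)$ is not $O(r^\gamma)$ as $r\to0$.
\end{itemize}
We say that {\it condition} (U) holds if $d=2$, or if on every bounded set
\begin{equation}\label{levy}
|X(x)-X(y)|^2\le C\,|x-y|\log\frac1{|x-y|}\quad\mbox{for }0<|x-y|\le\tfrac13.
\end{equation}
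\end{definition}

\begin{lemma}\label{gauss}
A field of Mat\'ern type with smoothness $H$ is almost surely $H$-rough. If $H\ge1/2$, it almost surely satisfies \eqref{levy}.
\end{lemma}

\begin{proof}
The regularity in (R1) follows from \eqref{matern} and Kolmogorov's criterion, applied to $X$ and its derivatives. The growth bound holds because the suprema of $|X|$ over unit cubes are identically distributed with Gaussian tails. If $H\ge1/2$, then $\mathbb E|X(x)-X(y)|^2\le C|x-y|$, and Dudley's modulus of continuity gives \eqref{levy}; see \cite[Chapters 1 and 2]{AT}.

For (R2) fix $m$, a number $\gamma_0>H$ and a closed ball $Q$ in the parameter space $\R^d\times GL(d)$. Choose nonzero real even functions $\varphi_1,\dots,\varphi_K$ with disjoint supports. Let $\psi_k$ and $W_k$ be the associated quantities. The $W_k(r)$ are real, centered and jointly Gaussian, and
$$\mathbb E\,W_k(r)W_l(r)=\int\widehat{\psi_k}(rT^t\xi)\,\overline{\widehat{\psi_l}(rT^t\xi)}\,S(\xi)\,d\xi.$$
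By \eqref{hat} this is zero for $k\ne l$, so they are independent. Substituting $\eta=rT^t\xi$ and using \eqref{matern}, we get $\mathbb E\,W_k(r)^2\ge cr^{2H}$ for $r\le1$, uniformly on $Q$. At each point of $Q$, therefore,
$$\mathbb P\Big(\max_{k\le K}|W_k(r)|\le2r^{\gamma_0}\Big)\le C_K\,r^{K(\gamma_0-H)}.$$
Take a net in $Q$ of spacing $r^{\gamma_0+2}$, with at most $Cr^{-(\gamma_0+2)(d+d^2)}$ points. Fix $K$ so large that the probabilities above add up over the net to at most $Cr$. By the Borel--Cantelli lemma, almost surely $\max_k|W_k(r)|>2r^{\gamma_0}$ on the whole net for all sufficiently small $r=2^{-n}$.

Now $W_k(r)=|\det(rT)|^{-1}\int X(x)\,\psi_k\big((rT)^{-1}(x-x_0)\big)\,dx$. This is Lipschitz in $(x_0,T)\in Q$ with constant $Cr^{-1}\|X\|_*$. Thus $\max_k|W_k(r)|>r^{\gamma_0}$ on all of $Q$ for all sufficiently small $r=2^{-n}$. This proves (R2) on $Q$ for every $\gamma>\gamma_0$. It remains to intersect these events over all $m$, all rational $\gamma_0>H$ and countably many balls $Q$ covering $\R^d\times GL(d)$.
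\end{proof}

\begin{lemma}\label{explicit}
The series \eqref{weier} is $H$-rough. If $H\ge1/2$, it satisfies \eqref{levy}.
\end{lemma}

\begin{proof}
The series converges in $C^s$ for $s<H$. For $H\ge1/2$ it lies in $C^{1/2}$, since $\sum_k(k!)^{-1/2}\min(1,k!\,t)\le C\sqrt t$.

Given $T$, the vectors $T^te_1$ and $T^te_2$ are independent. Hence one of them, say $\eta=T^te_1$, has $\eta'\ne0$. Choose $\varphi$ with $\varphi(\eta')\ne0=\varphi(-\eta')$, and let $r=1/k!$ with $k$ odd and large. By \eqref{hat} the terms of index less than $k$ contribute nothing to $W_\varphi(r)$, because their rescaled frequencies are $O(1/k)$. The $k$-th term contributes a number of modulus $\frac12|\eps|\,|\widehat\psi(\eta)|\,r^H$, and the later terms contribute $o(r^H)$. This gives (R2).
\end{proof}

For $d\ge3$ unique continuation can fail for H\"older continuous matrix coefficients. It holds here because the rough factor is scalar. Jeznach \cite{Je} proved it for scalar coefficients with H\"older exponent above $2/3$. We need the modulus \eqref{levy} and include a proof, without claiming priority for it.

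\begin{lemma}\label{ucp}
Assume {\rm(U)}. Let $V$ be open and connected, and let $u\in H^1_{loc}(V)$ solve $Lu=0$. If $u$ vanishes on a nonempty open subset, then $u=0$.
\end{lemma}

\begin{proof}
For $d=2$ this holds for all bounded measurable uniformly elliptic coefficients \cite{Al}. Assume \eqref{levy}. We use the Carleman estimate with right-hand side in divergence form \cite{IP}. Let $B$ range over symmetric matrix fields on the ball $B_7$ with uniform ellipticity constants and uniform bounds on their derivatives. Then there are $\lambda,\tau_0,C>0$ such that, with $\phi(y)=e^{-\lambda|y|}$ and $\tau\ge\tau_0$,
\begin{equation}\label{carl}
\tau^{1/2}\big\|e^{\tau\phi}(|\nabla v|+\tau|v|)\big\|_{L^2}\le C\big\|e^{\tau\phi}(|g|+\tau|G|)\big\|_{L^2}
\end{equation}
whenever $v\in H^1$ is supported in $\{1/4<|y|<6\}$ and $\dv(B\nabla v)=g+\dv G$.

Join an interior point of the zero set to an arbitrary $x_*\in V$ by a polygonal path. The solution is continuous, so we may assume $|u|\le1$ on a compact neighborhood $V_0$ of the path.

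{\it Claim.} There are $\theta\in(0,1)$, $c>0$ and $N_0$ with the following property. If $B_{7\ell}(x)\subset V_0$, $\ell\le1$, $N\ge N_0$ and $\ell\log(N/\ell)\le c$, then
\begin{equation}\label{three}
\sup_{B_\ell(x)}|u|\le e^{-N}\quad\Longrightarrow\quad\sup_{B_{3\ell}(x)}|u|\le e^{-\theta N}.
\end{equation}

To prove this, rescale $B_\ell(x)$ to $B_1$ and keep the names of all functions. Put $\tau=N/2$ and $\eta^2=(\ell/\tau)\log(\tau/\ell)$, so that $\eta^2\tau\le c$. Let $b$ be the mollification of $e^{X/2}$ at scale $1/\tau$. It is bounded above and below, and by \eqref{levy}
$$|b^2-e^X|+\tau^{-1}|\nabla b|+\tau^{-2}|D^2b|\le C\eta.$$
For $v=bu$ we have $\dv(A\nabla v)=b^{-1}\dv(b^2A\nabla u)+u\dv(A\nabla b)=g+\dv G$, where
$$G=b^{-1}(b^2-e^X)A\nabla u,\qquad g=u\dv(A\nabla b)+b^{-1}G\cdot\nabla b+\ell^2b^{-1}\beta u.$$
Consequently
$$|g|+\tau|G|\le C(\eta\tau+1)(|\nabla v|+\tau|v|)\le C(\sqrt{c\tau}+1)(|\nabla v|+\tau|v|).$$
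Apply \eqref{carl} to $v$ times a cutoff which is supported in $\{1/4<|y|<6\}$ and equals one on $\{1/2\le|y|\le5\}$. If $c$ is small and $N_0$ is large, the terms $g$ and $G$ are absorbed, up to terms supported where the cutoff varies. By Caccioppoli's inequality, $\|u\|_{H^1(B_{1/2})}\le Ce^{-N}$ and $\|u\|_{H^1(B_6)}\le C$. Since $0<\phi\le1$, we obtain
$$\|u\|_{L^2(B_4)}\le C\tau^2\Big(e^{\tau-N}+e^{-\tau(e^{-4\lambda}-e^{-5\lambda})}\Big).$$
The local boundedness estimate for weak solutions now gives \eqref{three}.

Set $N_k=\theta^{-k}$ and $\ell_k=c_1/k$. If $c_1$ is small, the claim applies to $(\ell_k,N_k)$ at all points of the path for all large $k$. Fix a large $J$. Since $\sum_k\ell_k=\infty$, there are $J'>J$ and points $x_{J'},\dots,x_J=x_*$ on the path such that $u=0$ on $B_{\ell_{J'}}(x_{J'})$ and $|x_{k-1}-x_k|\le\ell_k$. Then $B_{\ell_{k-1}}(x_{k-1})\subset B_{3\ell_k}(x_k)$. Downward induction with \eqref{three} yields $|u(x_*)|\le e^{-N_J}$. Let $J\to\infty$.
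\end{proof}

\section{Uniqueness}\label{s:uni}

The main result is deterministic. By Lemmas \ref{gauss} and \ref{explicit}, if $d=2$ or $H\ge1/2$, it applies to \eqref{weier} and to almost every realization of a field of Mat\'ern type. The exceptional event depends on $X$ alone.

\begin{theorem}\label{main}
Let $X$ be $H$-rough, assume {\rm(U)}, and let $\gamma>H$. Suppose that $u(f_1)=u(f_2)$ on $\Gamma$.

(i) If $f_1,f_2\in\mathcal P_\gamma$, then $f_1=f_2$ a.e.\ in $\Omega$.

(ii) Let $f_i=c_i\chi_{D_i}$, where $D_i\Subset\Omega$ is an open set of class $C^{1+\gamma}$, the set $\Omega\setminus\overline{D_i}$ is connected, and $c_i\in C^\gamma(\overline{D_i})$ has no zero on $\partial D_i$. Then $D_1=D_2$.
\end{theorem}

In (ii) the densities are unknown and need not be analytic. The proof rests on two lemmas. We write $\|v\|_r:=\big(|B_r|^{-1}\int_{B_r}|v|^2\big)^{1/2}$ for balls centered at the origin.

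\begin{lemma}\label{cone}
Let $\alpha(0)=I$ and $t\ge1$. Let $v\in H^1(B_{r_0})$ solve $Lv=\dv G$ with $|G(y)|\le C|y|^{t-1}$. Suppose that $v$ vanishes in $B_{r_0}$ on a nonempty open cone with vertex $0$. Then
$$\|v\|_r+r\|\nabla v\|_r\le Cr^t\quad\mbox{for }0<r\le r_0.$$
\end{lemma}

\begin{proof}
By Caccioppoli's inequality it suffices to bound $n(r):=r^{-t}\|v\|_r$. If $n$ is unbounded, there are $r_k\to0$ with $n(r_k)=\max_{[r_k,r_0]}n\to\infty$. The functions $v_k(y):=v(r_ky)/\|v\|_{r_k}$ have $\|v_k\|_1=1$ and $\|v_k\|_4\le4^t$. They solve
$$-\dv\big(\alpha(r_k\cdot)\nabla v_k\big)+r_k^2\beta(r_k\cdot)v_k=\dv G_k,\qquad |G_k|\le C/n(r_k)\ \mbox{ in }B_4.$$
Hence they are bounded in $H^1(B_2)$, and a subsequence converges weakly in $H^1(B_2)$ and strongly in $L^2(B_2)$. The limit is harmonic and nonzero, yet it vanishes on an open set. This is impossible.
\end{proof}

The next lemma is the core of the argument. It needs regularity of the source at only one point.

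\begin{lemma}\label{local}
Let $X$ be $H$-rough, $\gamma>H$ and $m\in\N_0$. Let $q$ and $P$ be smooth near $x_0$, with $q(x_0)=0$, $\nabla q(x_0)\ne0$ and $P(x_0)\ne0$. Let the measurable set $D$ and the function $f$ satisfy, near $x_0$,
$$\{q>C|x-x_0|^{1+\gamma}\}\subset D\subset\{q\ge-C|x-x_0|^{1+\gamma}\},\qquad f=\big(q^mP+O(|x-x_0|^{m+\gamma})\big)\chi_D.$$
Then no $H^1$ solution of $Lu=f$ near $x_0$ vanishes a.e.\ outside $D$.
\end{lemma}

\begin{proof}
Suppose that $u$ is such a solution.

{\it Step 1: normalization.} Choose $T$ such that $TT^t=\alpha(x_0)$ and $T^t\nabla q(x_0)$ is a positive multiple of $e_d$. We substitute $x=x_0+Ty$, multiply $q$ and $P$ by constants, and keep the names of all functions. Then
$$\alpha=e^{X-X(0)}A,\qquad A\mbox{ smooth},\quad A(0)=I,\qquad q(y)=y_d+O(|y|^2).$$
Fix $s<H$ so close to $H$ that $s+s_1>H$, where $s_1:=\min(s,1)$. Put $\gamma':=\min(\gamma,s+s_1)>H$. Let $X_0$ be a Taylor polynomial of $X$ with $X-X_0=O(|y|^s)$. Define the smooth coefficient $\alpha_0:=e^{X_0-X(0)}A$ and the operator $L_0:=-\dv(\alpha_0\nabla\cdot)+\beta$. From $\alpha-\alpha_0=(e^{X-X_0}-1)\alpha_0$ we get
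\begin{equation}\label{coef}
\alpha-I=O(|y|^{s_1}),\qquad\alpha-\alpha_0=(X-X_0)I+O(|y|^{s+s_1})=O(|y|^s).
\end{equation}

{\it Step 2: an approximate solution.} For smooth $Q$ and $k\ge0$,
$$L_0(q^{k+2}Q)=-(k+2)(k+1)(\alpha_0\nabla q\cdot\nabla q)\,Q\,q^k+q^{k+1}\cdot(\mbox{a smooth function}).$$
Fix an integer $n\ge\gamma$ and use this identity successively for $k=m,\dots,m+n-1$. We obtain a smooth $Q$ with $Q(0)\ne0$ and $L_0(q^{m+2}Q)=q^mP+O(|q|^{m+n})$. The function $U:=q_+^{m+2}Q$ is of class $C^{1,1}$, so $L_0U=\chi_{\{q>0\}}L_0(q^{m+2}Q)$. Moreover
\begin{equation}\label{gradU}
\nabla U=c_0\,(y_d)_+^{m+1}e_d+O(|y|^{m+2}),\qquad c_0:=(m+2)Q(0)\ne0.
\end{equation}

Let $\mu:=\min(\gamma,1)$. In a small ball the functions $u$, $f$ and $U$ vanish outside
$$Z:=\{y_d\ge-C_1|y'|^{1+\mu}\},$$
and $Z$ does not meet the cone $\{y_d<-|y'|\}$ there. The residual $R:=f-L_0U$ also vanishes outside $Z$, and
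$$|R|\le C|y|^{m+\gamma}+C|y|^m\chi_{\{|q|\le C|y|^{1+\gamma}\}}.$$
Set $G(y):=e_d\int_{-|y'|}^{y_d}R(y',t)\,dt$. Then $\dv G=R$ and $G=0$ outside $Z$. The segment of integration lies in $\overline{B_{2|y|}}$ and $\partial_dq\ge1/2$ on it. So it meets the set in the last display in length $O(|y|^{1+\gamma})$, and
\begin{equation}\label{G}
|G(y)|\le C|y|^{m+1+\gamma}.
\end{equation}
The difference $v:=u-U$ vanishes outside $Z$ and solves
\begin{equation}\label{eqv}
Lv=\dv\big(G+(\alpha-\alpha_0)\nabla U\big).
\end{equation}
The field on the right is $O(|y|^{m+1+s})$. Lemma \ref{cone} gives
\begin{equation}\label{v}
\|v\|_r+r\|\nabla v\|_r\le Cr^{m+2+s}\quad\mbox{for small }r.
\end{equation}

{\it Step 3: testing.} Take any $\varphi$ and the function $w$ of \eqref{wave}. Let $\zeta\in C_c^\infty(B_1)$ equal one near $0$, and put
$$w_r(y):=\zeta(y/r^\kappa)\,w(y/r),\qquad\kappa:=1/(1+\mu)<1.$$
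On $Z\cap B_{r^\kappa}$ we have $y_d/r\ge-C_1$, so the rapid decay of $w$ is available. Where the cutoff varies we have $|y|/r\ge cr^{\kappa-1}$. Hence, on $Z$ and for every $N$,
$$|w_r|+r|\nabla w_r|\le C_N(1+|y|/r)^{-N},\qquad|\Delta w_r|\le C_Nr^N.$$
Summation over dyadic annuli yields the following rule. If $F$ vanishes outside $Z$ and $\|F\|_\ell\le C\ell^t$ for all small $\ell$, then
\begin{equation}\label{rule}
\int|F|\,\big(|w_r|+r|\nabla w_r|\big)\le Cr^{d+t}.
\end{equation}
Testing \eqref{eqv} with $w_r$ gives
$$\int(\alpha-\alpha_0)\nabla U\cdot\nabla w_r=\int v\,\Delta w_r-\int(\alpha-I)\nabla v\cdot\nabla w_r-\int\beta vw_r-\int G\cdot\nabla w_r.$$
By \eqref{coef}, \eqref{G}, \eqref{v} and \eqref{rule}, the four terms on the right are of the orders
$$r^N,\qquad r^{d+m+s+s_1},\qquad r^{d+m+s+2},\qquad r^{d+m+\gamma}.$$
On the left we insert \eqref{coef} and \eqref{gradU}, with an error $O(r^{d+m+s+s_1})$. Thus
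$$c_0\int(X-X_0)\,(y_d)_+^{m+1}\,\partial_dw_r=O(r^{d+m+\gamma'}).$$
Since $X-X_0$ grows at most polynomially, removing the cutoff from $w_r$ changes this integral by $O(r^N)$. After rescaling we arrive at
$$\int(X-X_0)(ry)\,\psi(y)\,dy=O(r^{\gamma'}).$$
The polynomial $X_0$ does not contribute. In the original variables this says $W_\varphi(r;x_0,T,m)=O(r^{\gamma'})$. Here $\varphi$ is arbitrary and $\gamma'>H$, which contradicts (R2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f=f_1-f_2$ and $u=u(f_1)-u(f_2)$. Choose a small ball $B$ centered on $\Gamma$ such that $B\cap\Omega$ is a half-ball and $B\cap\partial\Omega\subset\Gamma$. Extend $u$ and $f$ by zero to $\Omega':=\Omega\cup B$. Because $u=0$ on $\Gamma$, the extension belongs to $H^1(\Omega')$, and the weak formulation gives $Lu=f$ in $\Omega'$.

(i) In $\Omega'$ we have $f=\chi_{D_0}\sum_{i=1}^na_i\chi_{D_i}$ with $D_0:=\Omega$. Remove from $\Omega'$ the exceptional sets $N$ of $D_1,\dots,D_n$, and call the result $V$. A closed set of $(d-1)$-dimensional measure zero does not disconnect a domain, so $V$ is connected. The sets $\Sigma_i:=V\cap\partial D_i$, $0\le i\le n$, are relatively closed Lipschitz hypersurfaces.

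Let $O$ be the largest open subset of $V$ on which $u=0$ a.e. It is nonempty, and $f=0$ a.e.\ in $O$. It suffices to show that $O=V$. Otherwise $K:=V\cap\partial O$ is nonempty. Choose $x\in K$ lying on as few of the $\Sigma_i$ as possible, and let $\mathcal I:=\{i\mid x\in\Sigma_i\}$. No other $\Sigma_i$ comes near $x$. By minimality, every point of $K$ near $x$ lies on all $\Sigma_i$ with $i\in\mathcal I$.

If $\mathcal I=\emptyset$, then $f$ is analytic in a ball around $x$ and vanishes on an open part of it. So $f=0$ in this ball, and Lemma \ref{ucp} gives $x\in O$, which is false.

Hence there is $i\in\mathcal I$. In a small cylinder $\mathcal U$ around $x$, the set $\Sigma:=\Sigma_i\cap\mathcal U$ is a graph $\{x_d=g(x')\}$ which splits $\mathcal U$ into two domains $\mathcal U^\pm$. These do not meet $K$, so each is contained in $O$ or disjoint from $O$. At least one is contained in $O$, since $x\in\partial O$. Not both are, since $x\notin O$. After a reflection we may assume
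$$\mathcal U^-=\{x_d<g\}\subset O,\qquad\mathcal U^+\cap O=\emptyset.$$
Then $K\cap\mathcal U=\Sigma$. Each $\Sigma_l$ with $l\in\mathcal I$ therefore contains $\Sigma$, and by invariance of domain it coincides with $\Sigma$ near $x$. After shrinking $\mathcal U$, every $\chi_{D_l}$ is constant on $\mathcal U^+$. It follows that
$$f=F\chi_{\mathcal U^+}\ \mbox{ in }\mathcal U,\qquad F\mbox{ analytic in }\mathcal U.$$
Lemma \ref{ucp} excludes $F\equiv0$.

Let $m$ be the least order of vanishing of $F$ at points of $\Sigma$. It is attained on a relatively open subset of $\Sigma$, and hence at a point $x_0$ where \eqref{expand} holds. Put $q:=x_d-p(x')$. All derivatives of $F$ of order less than $m$ vanish on $\Sigma$. Taylor's formula in $x_d$ therefore gives
$$F(x)=(x_d-g(x'))^m\,b\big(x,g(x')\big)$$
with a smooth function $b$. Replacing $g$ by $p$, we obtain $F=q^mP+O(|x-x_0|^{m+\gamma})$ with $P(x):=b(x,p(x'))$. Here $P(x_0)\ne0$, because $F$ has order exactly $m$ at $x_0$. This contradicts Lemma \ref{local} with $D=\mathcal U^+$.

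(ii) Take $B$ disjoint from $\overline{D_1}\cup\overline{D_2}$, and let $O$ be the component of $\Omega'\setminus(\overline{D_1}\cup\overline{D_2})$ containing $B$. By Lemma \ref{ucp}, $u=0$ in $O$. Suppose that some $x_0\in\Omega'\cap\partial O$ lies outside $\overline{D_2}$. Then $x_0\in\partial D_1$. Near $x_0$ we have $f=c_1\chi_{D_1}$, and $u=0$ outside $D_1$. This contradicts Lemma \ref{local} with $m=0$ and $P$ a Taylor polynomial of $c_1$. Thus $O$ is open and relatively closed in the connected set $\Omega'\setminus\overline{D_2}$, and so equals it. By symmetry $O=\Omega'\setminus\overline{D_1}$, whence $D_1=D_2$.
\end{proof}

\begin{remark}
Condition (U) enters only through Lemma \ref{ucp}. The theorem therefore holds for every $H$-rough $X$ for which $L$ has the unique continuation property.
\end{remark}

\section{Sharpness}\label{s:sharp}

We now show that the threshold $H$ cannot be lowered, and that analytic pieces cannot be replaced by smooth ones. Neither (R2) nor (U) is needed in this section.

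\begin{theorem}\label{sharp}
(i) Let $X$ satisfy {\rm(R1)} and let $0<\gamma<H$. Every ball in $\Omega$ contains two ellipsoids $E_1\Subset E_2$ and a $C^{1+\gamma}$ domain $D\Supset E_2$ such that
$$u(\chi_{E_1})=u(\chi_{D\setminus\overline{E_2}})\quad\mbox{on }\partial\Omega.$$

(ii) For every continuous $X$ there is a nonzero $f\in C_c^\infty(\Omega)$ with $u(f)=u(0)$ on $\partial\Omega$.
\end{theorem}

Part (i) is a perturbation of the classical ball and shell. The following lemma constructs the outer boundary without loss of regularity. Its change of unknown plays the role of the hodograph transformation in \cite{KN}.

\begin{lemma}\label{free}
Let $\gamma>0$ be noninteger and $r_*<1$. Let $g_0$ be smooth and radial, with $g_0=1$ near $\partial B_1$ and $\int_{B_1}g_0=0$. Suppose that $(M,b,g)$ is sufficiently close to $(I,0,g_0)$ in $C^\gamma(\overline{B_2})$. Then there are a $C^{1+\gamma}$ domain $D'$ with $\overline{B_{r_*}}\subset D'\Subset B_2$ and a function $\widetilde u\in C^{1,1}(\R^d)$, vanishing outside $D'$, such that
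$$M:D^2\widetilde u-b\,\widetilde u=g\chi_{D'}.$$
\end{lemma}

\begin{proof}
Let $u_0$ be the smooth radial solution of $\Delta u_0=g_0$ in $B_1$ with $u_0=0$ on $\partial B_1$. On $\partial B_1$ its first radial derivative is $0$ and its second is $1$. Put $q(z):=(1-|z|^2)/2$ and $k:=q+z\cdot\nabla u_0$. Then $u_0$ and $k$ are smooth multiples of $q^2$.

Let $Y:=\{v\in C^{2+\gamma}(\overline{B_1})\mid v=0\mbox{ on }\partial B_1\}$. For $v\in Y$ put $\omega:=v/q$. By Hadamard's lemma and the product rule for $D^2(q\omega)$, the linear map $v\mapsto(\omega,qD^2\omega)$ is bounded from $Y$ to $C^{1+\gamma}\times C^\gamma$. It is also bounded from the $C^2$ norm to $C^1\times C^0$. For small $v$ define
$$\Psi(z):=(1+\omega(z))z,\qquad U:=u_0+k\omega,\qquad D':=\Psi(B_1),\qquad\widetilde u:=U\circ\Psi^{-1}.$$
The map $\Psi$ is a $C^{1+\gamma}$ diffeomorphism close to the identity. The chain rule gives
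$$\xi:=(\nabla\widetilde u)\circ\Psi=D\Psi^{-t}\nabla U,\qquad
\mathcal H(v):=(D^2\widetilde u)\circ\Psi=D\Psi^{-t}\Big(D^2U-\sum_i\frac{\xi_i}{q}\;qD^2\Psi_i\Big)D\Psi^{-1}.$$
The quantities $D\Psi$, $qD^2\Psi$, $\nabla U/q$ and $D^2U$ are bounded affine functions of $v\in Y$ with values in the Banach algebra $C^\gamma$. So $\mathcal H$ is a smooth map from a neighborhood of $0$ in $Y$ to $C^\gamma$. In particular $D^2\widetilde u$ is bounded. Since $\widetilde u$ and $\nabla\widetilde u$ vanish on $\partial D'$, the extension of $\widetilde u$ by zero is of class $C^{1,1}$.

The first variation of $\widetilde u$ at $v=0$ is $k\omega-\omega\,z\cdot\nabla u_0=v$. Hence $\mathcal H(0)=D^2u_0$ and $\mathcal H'(0)v=D^2v+\omega\,z\cdot\nabla D^2u_0$. Taking the trace, we find
$$\operatorname{tr}\mathcal H(v)-g_0\circ\Psi=\Delta v+O(\|v\|_Y^2)\quad\mbox{in }C^\gamma.$$
The equation to be solved is $(M\circ\Psi):\mathcal H(v)-(b\circ\Psi)U=g\circ\Psi$. It thus takes the form
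$$\Delta v=\mathcal R(v),\qquad\|\mathcal R(v)\|_{C^\gamma}\le C\|v\|_Y^2+C\|(M-I,b,g-g_0)\|_{C^\gamma}.$$
Fix a small $\delta>0$ and let the last norm be at most $\delta^2$. By the Schauder estimate for the Dirichlet Laplacian, $\Delta^{-1}\mathcal R$ maps the ball $\{\|v\|_Y\le\delta\}$ into itself. This ball is convex and compact in $C^2(\overline{B_1})$. If $v_n\to v$ in $C^2$ within the ball, then $\mathcal R(v_n)\to\mathcal R(v)$ uniformly. So $\Delta^{-1}\mathcal R(v_n)\to\Delta^{-1}\mathcal R(v)$ uniformly and, by compactness, in $C^2$. Schauder's fixed point theorem provides a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Increasing $\gamma$ slightly, we may assume that it is not an integer. Let $x_0$ be the center of the ball, and let $TT^t=\alpha(x_0)$. The substitution $x=x_0+\eps Ty$ turns $\eps^2L$ into $L_\eps=-\dv(\alpha_\eps\nabla\cdot)+\beta_\eps$, where $(\alpha_\eps,\beta_\eps)\to(I,0)$ in $C^\gamma(\overline{B_3})$ as $\eps\to0$. Below we use the standard Schauder and $W^{2,p}$ estimates \cite{GT}.

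Let $\Phi$ solve $\dv(\alpha_\eps\nabla\Phi_i)=0$ in $B_3$, with $\Phi(y)=y$ on $\partial B_3$. Then $\Phi\to\mathrm{id}$ in $C^{1+\gamma}$, so $\Phi$ is a diffeomorphism of $\overline{B_3}$ for small $\eps$. For $V\in W^{2,p}(B_3)$, $p>d$, we have
$$-L_\eps(V\circ\Phi)=(M:D^2V-bV)\circ\Phi,\qquad M:=(D\Phi\,\alpha_\eps D\Phi^t)\circ\Phi^{-1},\quad b:=\beta_\eps\circ\Phi^{-1}.$$
Moreover $(M,b)\to(I,0)$ in $C^\gamma$.

Choose $0<r_1<r_2<r_*<1$ with $r_1^d+r_2^d=1$. Let $V_\eps\in W^{2,p}(B_3)$ vanish on $\partial B_3$ and solve
$$M:D^2V_\eps-bV_\eps=-\chi_{\Phi(B_{r_1})}-\chi_{\Phi(B_{r_2})}.$$
Then $V_\eps\to V_0$ in $W^{2,p}$, where $V_0$ is radial and $\Delta V_0=-\chi_{B_{r_1}}-\chi_{B_{r_2}}$. Let $\zeta\in C_c^\infty(B_{r_*})$ be radial and equal to one near $\overline{B_{r_2}}$. Interior estimates give $V_\eps\to V_0$ in $C^{2+\gamma}$ near $\supp\nabla\zeta$. Hence
$$g:=1-2M\nabla\zeta\cdot\nabla V_\eps-V_\eps\,M:D^2\zeta\ \longrightarrow\ g_0:=1-\Delta(\zeta V_0)+\zeta\Delta V_0\quad\mbox{in }C^\gamma.$$
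The function $g_0$ satisfies the assumptions of Lemma \ref{free}, because $\int_{B_1}g_0=|B_1|-|B_{r_1}|-|B_{r_2}|=0$. For small $\eps$ the lemma gives $D'$ and $\widetilde u$. The function $u:=(\widetilde u+\zeta V_\eps)\circ\Phi$ has compact support in $B_3$ and satisfies
$$-L_\eps u=\chi_{\Phi^{-1}(D')}-\chi_{B_{r_2}}-\chi_{B_{r_1}}.$$
Let $D$, $E_2$ and $E_1$ be the images of these three sets under $y\mapsto x_0+\eps Ty$. The states of $\chi_{E_1}$ and $\chi_{D\setminus\overline{E_2}}$ then differ by a function with compact support in $\Omega$.

(ii) Take a ball $B\Subset\Omega$, and let $\mathcal D$ be the Fr\'echet space of smooth functions supported in $\overline B$. For $\Lambda\in\mathcal D'$ let $|\Lambda|_k$ be the norm dual to the $C^k$ norm. Let $\mathcal N\subset\mathcal D'$ consist of those $\Lambda$ whose restriction to $B$ is an $H^1_{loc}$ solution $w$ of $Lw=0$. For concentric balls $B_r\Subset B_R\Subset B$, mollification at scale $c(R-r)$ and Caccioppoli's inequality give
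$$\|w\|_{L^2(B_r)}\le\tfrac12\|w\|_{L^2(B_R)}+C(R-r)^{-d-k}|\Lambda|_k.$$
The usual iteration removes the first term on the right. Thus each set $\{\Lambda\in\mathcal N\mid|\Lambda|_k\le1\}$ is bounded in $H^1_{loc}(B)$, and hence weak$^*$ closed. By the Krein--\v{S}mulian theorem for Fr\'echet spaces, $\mathcal N$ is weak$^*$ closed. It contains no Dirac mass at a point of $B$, so some $0\ne f\in\mathcal D$ annihilates it.

Put $\overline u:=u(f)-u(0)$, and let $w\in H^1(\Omega)$ solve $a(w,v)=(\overline u,v)_{\partial\Omega}$ for all $v$. Then $w\in\mathcal N$, and $\|\overline u\|^2_{\partial\Omega}=a(w,\overline u)=(f,w)_\Omega=0$.
\end{proof}

\section{Discretization and convergence}\label{s:fem}

We use the discretization of \cite{HQ}. Let $\mathcal V_1^h$ be the continuous piecewise linear functions on a quasi-uniform family of regular triangulations, and let $u^h(f)\in\mathcal V_1^h$ be the Galerkin approximation of $u(f)$. With constants $\underline f<\overline f$ put
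$$F_{ad}:=\{f\in BV(\Omega)\mid\underline f\le f\le\overline f\},\qquad F_{ad}^h:=F_{ad}\cap\mathcal V_1^h.$$

By Theorem \ref{sharp} the data do not determine a source within $F_{ad}$, so the scheme should favor the class $\mathcal P_\gamma$. Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be nonempty subsets of $\mathcal P_\gamma$ which are compact in $L^1(\Omega)$. The basic example takes for $\mathcal K_M$ all sums $\sum_{i\le M}c_i\chi_{\{\phi_i>0\}}$ with constants $|c_i|\le M$ and
$$\|\phi_i\|_{C^{1+\gamma}(\R^d)}\le M,\qquad|\phi_i|+|\nabla\phi_i|\ge1/M,\qquad\phi_i\le-1/M\ \mbox{ outside }B_M.$$
These sets are compact by the Arzel\`a--Ascoli theorem. Their union contains all linear combinations of characteristic functions of bounded $C^{1+\gamma}$ domains. We consider
$$\min_{f\in F_{ad}^h}\ \frac12\|u^h(f)-z\|_\Gamma^2+\rho\,TV(f)+\min_{M\in\N}\Big(\dist_{L^1}(f,\mathcal K_M)+\rho M\Big).\eqno(\mathcal Q^h)$$
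The functional is continuous on a compact set, so a minimizer exists. The last term is in general nonconvex. No a priori bound on $M$ is required.

\begin{theorem}\label{fem}
Let $X$ be $H$-rough, assume {\rm(U)}, and let $\gamma>H$. Let $f^\dag\in F_{ad}\cap\bigcup_M\mathcal K_M$ and $\|z_n-u(f^\dag)\|_\Gamma\le\delta_n$. Suppose that $h_n\to0$, $\rho_n\to0$ and
\begin{equation}\label{coupling}
\frac{\delta_n^2+h_n|\log h_n|+\|u^{h_n}(f^\dag)-u(f^\dag)\|^2_{H^1(\Omega)}}{\rho_n}\to0.
\end{equation}
Let $f_n$ be any global minimizer of $(\mathcal Q^{h_n})$ with data $z_n$ and parameter $\rho_n$. Then the whole sequence satisfies
$$\|f_n-f^\dag\|_{L^1(\Omega)}\to0\quad\mbox{and}\quad TV(f_n)\to TV(f^\dag).$$
\end{theorem}

Condition \eqref{coupling} is the parameter choice of \cite{HQ}. The limit, however, is now the source that produced the data.

\begin{proof}
By \cite[Lemma 4.6]{HKQ}, in the form quoted in \cite[Lemma 3.2]{HQ}, there are $\widehat f_n\in F_{ad}^{h_n}$ with
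$$\|\widehat f_n-f^\dag\|_{L^1}\le Ch_n|\log h_n|,\qquad TV(\widehat f_n)\to TV(f^\dag).$$
The box constraints give $\|\widehat f_n-f^\dag\|_{L^2}^2\le Ch_n|\log h_n|$. Stability of the Galerkin method and \eqref{coupling} then give $\|u^{h_n}(\widehat f_n)-z_n\|_\Gamma^2=o(\rho_n)$.

Let $M^\dag$ be the least $M$ with $f^\dag\in\mathcal K_M$, and let $M_n$ attain the inner minimum for $f_n$. Comparing $f_n$ with $\widehat f_n$, we obtain
$$\|u^{h_n}(f_n)-z_n\|_\Gamma\to0,\qquad\dist_{L^1}(f_n,\mathcal K_{M_n})\to0,\qquad\limsup_{n\to\infty}\big(TV(f_n)+M_n\big)\le TV(f^\dag)+M^\dag.$$
Every subsequence therefore has a further subsequence along which $M_n=M$ is constant and $f_n\to f\in\mathcal K_M$ in $L^1$. The box constraints give convergence in $L^2$, so $u^{h_n}(f_n)\to u(f)$ in $H^1(\Omega)$. Thus $u(f)=u(f^\dag)$ on $\Gamma$, and Theorem \ref{main} yields $f=f^\dag$.

In particular $M\ge M^\dag$, so $\limsup TV(f_n)\le TV(f^\dag)$ along this subsequence. Lower semicontinuity gives the reverse inequality for the lower limit. As the first subsequence was arbitrary, the whole sequence converges.
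\end{proof}

\end{document}
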